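# SPLITTING OF MONOTONE EQUILIBRIUM PROBLEMS AND THE SMOOTHNESS OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study monotone equilibrium bifunctions on bounded closed convex sets which are convex and lower semicontinuous in the second argument and satisfy a Lipschitz-type condition of order $q\in(1,2]$. We ask in which Banach spaces all of them have the form $\langle F(u),v-u\rangle+f(v)-f(u)$, up to a remainder of higher order at the diagonal. The function $f$ is then approximately convex, but is not required to be convex. The operator $F$ can always be chosen uniformly continuous if and only if the space is superreflexive. It can always be chosen $\alpha$-Hölder, $0<\alpha<q-1$, if and only if some equivalent norm has smoothness of power type $1+\alpha$. For $q<2$, the exponent $q-1$ is attained with a uniform constant if and only if a power type greater than $q$ is available. For $q<2$ and a separable space, a continuous $F$ always exists if and only if the dual space is separable.

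**2020 Mathematics Subject Classification:** 47J20; 49J40; 46B03; 46B20.

**Keywords:** equilibrium problems, mixed variational inequalities, Lipschitz-type condition, superreflexive spaces, Asplund spaces.

## 1. Introduction

Suppose that $E$ is a real Banach space, $U\subset E$ is closed and convex, and $\Phi:U\times U\to\mathbb R$ vanishes on the diagonal. The *equilibrium problem* (EP) asks for a point $u^*\in U$ with

$$\Phi(u^*,v)\ge 0\quad\forall v\in U. \tag{1}$$

Variational inequalities, saddle point problems and Nash games are particular cases [4].

Konnov and Pinyagina [11] studied $D$-gap functions for the class

$$\Phi(u,v)=h(u,v)+f(v)-f(u), \tag{2}$$

where $h$ is differentiable and $f$ is convex. All the nonsmoothness is carried by a function of one variable, and their analysis starts by rewriting (1) as a mixed variational inequality. Much of the other algorithmic work on EPs assumes no such form. It relies instead on the Lipschitz-type conditions of Antipin [1] and Mastroeni [15]; see [20], and [14] for recent methods under a related coupling condition. These conditions allow $\Phi$ to be nonsmooth in both variables. One may therefore ask whether they already force a structure like (2) near the diagonal, and how the answer depends on $E$.

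The closest earlier results known to us concern operators. Rockafellar [19] characterized subdifferentials of convex functions by cyclic monotonicity, and Daniilidis, Georgiev and Penot [6] treated cyclic submonotonicity. Asplund [2] decomposed monotone operators into a subdifferential and an acyclic part (see also [5]), with no assertion that the second part is more regular than the given operator. In $\mathbb R^n$, extracting a gradient from a field with controlled curl is a matter of potential theory, which is not available in a general Banach space.

Our first aim is to obtain the representation

$$\Phi(u,v)=\langle F(u),v-u\rangle+f(v)-f(u)+o(\|u-v\|) \tag{3}$$

with a regular single-valued operator $F:U\to E^*$. Our second aim is to show that the assumptions on $E$ used for this purpose are necessary. We consider monotone bifunctions on bounded sets which are convex and lower semicontinuous in $v$ and satisfy Mastroeni's condition with an exponent $q\in(1,2]$; the usual condition has $q=2$. The results are as follows.

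| Every such $\Phi$ admits (3) with $F$ | if and only if | Restrictions | Theorem |
|---|---|---|---|
| continuous | $E^*$ is separable | $E$ separable, $q<2$ | 6.1 |
| uniformly continuous | $E$ is superreflexive | none | 6.2 |
| $\alpha$-Hölder | $E$ is $(1+\alpha)$-smoothable | $0<\alpha<q-1$ | 6.2 |
| $(q-1)$-Hölder, with a uniform constant | $E$ is $p$-smoothable for some $p>q$ | $q<2$ | 7.1 |

When $E^*$ is separable, in particular in every separable reflexive space, Theorem 3.1 describes exactly the bifunctions which admit (3) with a continuous $F$. This gives the sufficiency in the first row for $q=2$ as well.

The representation (3) reduces the EP to a variational inequality of mixed type, but it is weaker than (2). We prove that $f$ is approximately convex, not that it is convex. We do not claim that $F$ is monotone or differentiable, so (3) does not by itself yield a differentiable $D$-gap function. The exponent $\alpha=1$ is not treated.

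## 2. Splittings

Throughout, $U$ is closed and convex with more than one point, and $\Phi(u,u)=0$ on $U$. The closed ball with center $x$ and radius $r$ is $B(x,r)$. The letter $C$ stands for constants which may change from line to line. We use two assumptions, in which $q\in(1,2]$ and $L>0$.

**(A1)** *Each function $\Phi(u,\cdot)$ is convex and lower semicontinuous, and $\Phi(u,v)+\Phi(v,u)\le0$ for all $u,v\in U$.*

**(A2)** *For all $u,v,w\in U$,*
$$\Phi(u,w)\le\Phi(u,v)+\Phi(v,w)+L(\|u-v\|^q+\|v-w\|^q).$$

Let $\mathcal M_q(E)$ be the class of all bifunctions which are defined on a bounded set $U\subset E$ and satisfy (A1) and (A2) with some $L$.

**Proposition 2.1.** *Under (A1) and (A2),*

$$|\Phi(u,w)-\Phi(u,v)-\Phi(v,w)|\le 5L\max\{\|u-v\|,\|v-w\|\}^q. \tag{4}$$

*Proof.* One side is (A2). For the other side, monotonicity and (A2) for the triple $v,u,w$ give

$$\Phi(u,v)+\Phi(v,w)-\Phi(u,w)\le\Phi(v,w)-\Phi(v,u)-\Phi(u,w)\le L(\|u-v\|^q+\|u-w\|^q),$$

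and $1+2^q\le5$. □

For a function $f$, an operator $F$ and a bifunction $\Psi$ on $U$, write

$$\delta f(u,v)=f(v)-f(u),\qquad \hat F(u,v)=\langle F(u),v-u\rangle,\qquad [\Psi]_x=\limsup_{u,v\to x,\ u\ne v}\frac{|\Psi(u,v)|}{\|u-v\|}.$$

A *splitting* of $\Phi$ is a function $f:U\to\mathbb R$ together with a norm-continuous operator $F:U\to E^*$ such that the remainder $R=\Phi-\delta f-\hat F$ satisfies $[R]_x=0$ for every $x\in U$. This is the precise meaning of (3). In that case (2) holds with a bifunction $h$ which is strictly differentiable at each point of the diagonal. The splitting is *$\alpha$-Hölder with constant $M$* if

$$\|F(u)-F(v)\|\le M\|u-v\|^\alpha,\qquad |R(u,v)|\le M\|u-v\|^{1+\alpha}\quad\forall u,v\in U. \tag{5}$$

**Proposition 2.2.** *Let (A1) hold and let $(f,F)$ be a splitting of $\Phi$.*

*(i) The function $f$ is lower semicontinuous and approximately convex in the sense of [16]: for $x\in U$ and $\varepsilon>0$, all $v,w\in U$ close enough to $x$ satisfy*
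$$f(\lambda v+(1-\lambda)w)\le\lambda f(v)+(1-\lambda)f(w)+\varepsilon\lambda(1-\lambda)\|v-w\|\quad\forall\lambda\in[0,1].$$

*(ii) The directional derivatives $f'(u;v-u)\in[-\infty,\infty)$ exist, and $u^*\in U$ solves (1) if and only if*
$$\langle F(u^*),v-u^*\rangle+f'(u^*;v-u^*)\ge0\quad\forall v\in U. \tag{6}$$

*Proof.* We have $f(v)-f(u)=\Phi(u,v)+o(1)$ as $v\to u$, which gives lower semicontinuity. For $u=\lambda v+(1-\lambda)w$, substitute the splitting into $0\le\lambda\Phi(u,v)+(1-\lambda)\Phi(u,w)$. The terms with $F$ cancel, and (i) follows from $[R]_x=0$.

The quotient $\Phi(u,u+t(v-u))/t$ is nondecreasing in $t\in(0,1]$. Its limit at zero is $\langle F(u),v-u\rangle+f'(u;v-u)$, which proves (ii). □

For convex $f$, problem (6) is equivalent to the usual mixed variational inequality.

The identity
$$\hat F(u,w)-\hat F(u,v)-\hat F(v,w)=\langle F(u)-F(v),w-v\rangle$$
shows that (5) implies (A2) with exponent $1+\alpha$. The bifunction $\Phi(s,t)=s^{q-1}(t-s)$ on $[0,1]$ satisfies (A1) and (A2), and the triple $0,t,0$ shows that it violates (A2) with every larger exponent. Hence only the values $\alpha\le q-1$ need to be considered.

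## 3. Continuous operators

The relevant property of $\Phi$ is that its sums along small cycles are small compared with their length.

**(B)** *For each $x\in U$ and $\varepsilon>0$ there is a neighborhood $V$ of $x$ in $U$ such that every cycle $u_0,u_1,\dots,u_n=u_0$ in $V$ satisfies*
$$\Big|\sum_{i=1}^n\Phi(u_{i-1},u_i)\Big|\le\varepsilon\sum_{i=1}^n\|u_i-u_{i-1}\|.$$

The bifunctions with this property form a linear space. It contains every $\delta f$, every $\hat F$ with continuous $F$, and every equilibrium bifunction $R$ with $[R]_x\equiv0$. Thus (B) is necessary for a splitting.

**Lemma 3.1.** *Inequality (4) implies (B).*

*Proof.* We use Young's point removal argument [21]. Consider a cycle with $n\ge2$ vertices and length at most $\ell$ in a set of diameter $d$. At some vertex, the two adjacent steps have total length at most $2\ell/n$. Deleting this vertex does not increase the length, and it changes the sum by at most $5L\min\{2\ell/n,d\}^q$. A cycle with one vertex has sum zero. The original sum is therefore bounded in absolute value by

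$$5L\int_0^\infty\min\{2\ell/s,d\}^q\,ds=\frac{10q}{q-1}\,L\,d^{q-1}\ell.\qquad\square$$

**Lemma 3.2.** *Let (B) hold. For each $x\in U$ and $\varepsilon>0$ there is a function $g$ on a neighborhood $V$ of $x$ in $U$ such that $|\Phi(u,v)-\delta g(u,v)|\le\varepsilon\|u-v\|$ on $V\times V$.*

*Proof.* Take $V$ from (B) for $\varepsilon/3$. Let $g(v)$ be the infimum of
$$\sum_i\big(\Phi(u_{i-1},u_i)+(\varepsilon/3)\|u_i-u_{i-1}\|\big)$$
over all chains in $V$ from $x$ to $v$. Closing such a chain by one step shows that $g(v)$ is finite. By construction, $\delta g(u,v)\le\Phi(u,v)+(\varepsilon/3)\|u-v\|$. For the opposite bound, interchange $u$ and $v$ and apply (B) to the cycle $u,v,u$. □

We need the following theorem of Hájek and Johanis [9].

**Lemma 3.3.** *If $E^*$ is separable, there is a constant $C_0$ such that every $\lambda$-Lipschitz function on $E$ is a uniform limit of $C_0\lambda$-Lipschitz functions of class $C^1$.*

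We also need partitions of unity. Given an open cover of a separable set $U$, choose balls whose interiors cover $U$, say $B(x_i,\rho_i)$, $i\ge1$, such that $U\cap B(x_i,3\rho_i)$ lies in a member $V_i$ of the cover. Let $\chi_i:U\to[0,1]$ be Lipschitz, equal to $1$ on $B(x_i,\rho_i)$ and to $0$ outside $B(x_i,2\rho_i)$. Then the functions $\theta_i=\chi_i\prod_{j<i}(1-\chi_j)$ form a locally finite partition of unity. Each $\theta_i$ is supported in $V_i$ and is Lipschitz with some constant $\lambda_i\ge1$.

The next lemma and its iteration follow a scheme used for smooth extension of functions in [3].

**Lemma 3.4.** *Let $E^*$ be separable, let $\Psi$ satisfy (B), and let $[\Psi]_x<\infty$ for all $x\in U$. For every $\varepsilon>0$ there are a function $f$ and a continuous operator $F$ such that*
$$\sup_x[\Psi-\delta f-\hat F]_x\le\varepsilon,\qquad \sup_x\|F(x)\|\le C_0\big(\sup_x[\Psi]_x+\varepsilon\big).$$

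*Proof.* Apply Lemma 3.2 with $\varepsilon/2$ at each point $x$. After shrinking the neighborhood, the resulting function is Lipschitz with constant $[\Psi]_x+\varepsilon$. Extend it to $E$ with the same constant. Take a partition of unity $\{\theta_i\}$ for this cover, and let $g_i$ be the function belonging to $V_i$.

Lemma 3.3 provides $h_i\in C^1(E)$ with $|g_i-h_i|\le\varepsilon2^{-i-1}/\lambda_i$ and $\operatorname{Lip}h_i\le C_0\operatorname{Lip}g_i$. Put
$$f=\sum_i\theta_i(g_i-h_i),\qquad F=\sum_i\theta_i\nabla h_i.$$
The operator $F$ is continuous and has the required bound. Furthermore,

$$\begin{aligned}(\Psi-\delta f-\hat F)(u,v)={}&\sum_i\theta_i(u)(\Psi-\delta g_i)(u,v)\\&+\sum_i\theta_i(u)\big(\delta h_i(u,v)-\langle\nabla h_i(u),v-u\rangle\big)\\&-\sum_i\delta\theta_i(u,v)\,(g_i-h_i)(v).\end{aligned}$$

Near a point $x$, only the finitely many indices with $x\in\operatorname{supp}\theta_i$ contribute. The values of $[\cdot]_x$ for the three sums are at most $\varepsilon/2$, $0$ and $\varepsilon/2$. □

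**Theorem 3.1.** *Let $E^*$ be separable. Then $\Phi$ has a splitting if and only if (B) holds. In particular, (A1) and (A2) imply the existence of a splitting. The set $U$ may be unbounded.*

*Proof.* Necessity was noted above, and the second assertion follows from the first by Proposition 2.1 and Lemma 3.1.

Assume (B). Take the local functions $g_i$ of Lemma 3.2 for $\varepsilon=1$, with a corresponding partition of unity, and put $g=\sum\theta_ig_i$. The differences $g_i-g_j$ are Lipschitz on $V_i\cap V_j$. Hence $g-g_j=\sum_i\theta_i(g_i-g_j)$ is locally Lipschitz on $V_j$. So $\Psi_0=\Phi-\delta g$ satisfies $[\Psi_0]_x<\infty$ everywhere.

Repeated use of Lemma 3.4 gives bifunctions $\Psi_{k+1}=\Psi_k-\delta f_k-\hat F_k$, $k\ge0$, which satisfy (B) and $[\Psi_{k+1}]_x\le2^{-k-1}$. For $k\ge1$ we have $\|F_k\|\le C2^{-k}$, and therefore $[\delta f_k]_x\le C2^{-k}$. As $U$ is convex, $f_k$ is Lipschitz with constant $C2^{-k}$.

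Normalize all $f_k$ to vanish at one point, and set $f=g+\sum_{k\ge0}f_k$ and $F=\sum_{k\ge0}F_k$. The operator $F$ is continuous, and for each $m\ge1$,
$$R=\Psi_m-\sum_{k\ge m}(\delta f_k+\hat F_k).$$
Thus $[R]_x\le C2^{-m}$ for all $m$, so $[R]_x=0$. □

## 4. Envelopes

Partitions of unity give no control of the modulus of continuity of $F$. We replace them by infima and envelopes, in the spirit of Lasry and Lions [13].

For $p\in(1,2]$, the space $E$ is called *$p$-smoothable* if some equivalent norm satisfies

$$\|x+h\|^p+\|x-h\|^p\le2\|x\|^p+S\|h\|^p\quad\forall x,h\in E \tag{7}$$

with a constant $S$. This amounts to a modulus of smoothness of power type $p$, and the property passes to smaller exponents. By Pisier's theorem [17], $E$ is superreflexive if and only if it is $p$-smoothable for some $p>1$.

In this section we assume (7). Put $\Delta_hg(x)=g(x+h)+g(x-h)-2g(x)$. We call $g:E\to\mathbb R$ *$(K,r)$-concave* if
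$$\Delta_hg(x)\le K\|h\|^p\quad\text{for all }x\in E\text{ and }\|h\|\le r.$$
We call it *$(K,r)$-convex* if $-g$ is $(K,r)$-concave, and *$(K,r)$-smooth* if it has both properties. By (7), each function $\|\cdot-z\|^p$ is $(S,r)$-smooth. The restriction $\|h\|\le r$ makes it possible to glue such functions.

**Lemma 4.1.** *Let $g$ and $g_i$, $i\in I$, be $(K,r)$-concave, let $z_i\in E$, and let $\rho\ge r$. Suppose that $g_i(x)\ge g(x)$ whenever $\rho-r\le\|x-z_i\|\le\rho$. If*
$$G(x)=\min\big\{g(x),\ \inf\{g_i(x):\|x-z_i\|\le\rho\}\big\}$$
*is finite everywhere, then $G$ is $(K,r)$-concave.*

*Proof.* Let $\|h\|\le r$. If $G(x)=g(x)$, then $\Delta_hG(x)\le\Delta_hg(x)$. Otherwise, consider any $i$ with $\|x-z_i\|\le\rho$ and $g_i(x)<g(x)$. Necessarily $\|x-z_i\|<\rho-r$, so
$$G(x+h)+G(x-h)\le g_i(x+h)+g_i(x-h)\le2g_i(x)+K\|h\|^p.$$
Take the infimum over these $i$. □

For a bounded function $G$, let $T_{K,r}G$ be the supremum of its $(K,r)$-convex minorants. It is $(K,r)$-convex, and $\inf G\le T_{K,r}G\le G$. The next fact is a form of the known principle that convex envelopes preserve semiconcavity [10]. Kryštof [12] used such envelopes to prove Ilmanen's insertion lemma in normed spaces.

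**Lemma 4.2.** *If $G$ is bounded and $(K,r)$-concave, then $T_{K,r}G$ is $(K,r)$-smooth.*

*Proof.* Let $g=T_{K,r}G$ and $\|h\|\le r$. The function $\frac12\big(g(\cdot+h)+g(\cdot-h)-K\|h\|^p\big)$ is a $(K,r)$-convex minorant of $G$. Hence it does not exceed $g$. □

We next show that an additive increase of $K$ makes the envelope almost local.

**Lemma 4.3.** *Let $s_1,s_2$ be bounded and $(K,r)$-smooth, and let $|G_i-s_i|\le\eta$ on $E$ for $i=1,2$. Let $\theta\in(0,1)$ and $K'=K+2S\eta/(\theta r^p)$. If $G_1\le G_2+\varepsilon$ on $B(z,2r)$, then*
$$T_{K',r}G_1(z)\le T_{K',r}G_2(z)+\varepsilon+2\theta\eta.$$

*Proof.* Write $T=T_{K',r}$ and put
$$\psi=(1-\theta)TG_1+\theta(s_1-\eta)-2\eta r^{-p}\|\cdot-z\|^p-\varepsilon.$$
This function is $(K',r)$-convex, because $(1-\theta)K'+\theta K+2S\eta r^{-p}=K'$. On $B(z,2r)$ we have $\psi\le G_2-2\eta r^{-p}\|\cdot-z\|^p$. In particular, $\psi(x)\le s_2(x)-\eta$ when $r\le\|x-z\|\le2r$.

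Consider the function equal to $\max\{\psi,s_2-\eta\}$ on $B(z,2r)$ and to $s_2-\eta$ elsewhere. By Lemma 4.1 with signs reversed, it is a $(K',r)$-convex minorant of $G_2$. Hence $TG_2(z)\ge\psi(z)$. Finally, $s_1(z)-\eta\ge TG_1(z)-2\eta$ gives $\psi(z)\ge TG_1(z)-2\theta\eta-\varepsilon$. □

## 5. Hölder continuous operators

Assume (4) and (7), and let $U$ have finite diameter $D$. Define

$$r_k=20^{-k}D,\qquad \eta_k=4\cdot10^5Lr_k^q,\qquad K_0=0,\qquad K_{k+1}=K_k+3200\,S\eta_kr_k^{-p}.$$

We attach a smooth function to each point of $U$, so that the differences of these functions reproduce $\Phi$ at scale $r_k$.

**Lemma 5.1.** *For $k\ge0$ and $a\in U$ there are bounded $(K_k,r_k)$-smooth functions $s_a^k$ on $E$ such that $|s_a^{k+1}-s_a^k|\le\eta_k$ and, for all $a,b\in U$,*

$$|s_a^k(x)-s_b^k(x)-\Phi(a,b)|\le\eta_k\quad\forall x\in B(a,20r_k)\cap B(b,20r_k). \tag{8}$$

*Proof.* Fix $a_0\in U$ and let $s_a^0$ be the constant $\Phi(a,a_0)$. Then (8) follows from (4).

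Suppose that level $k$ has been constructed, and omit the index $k$. For $a,c\in U$ define
$$g_{ac}(x)=s_c(x)+\Phi(a,c)+\eta(3r)^{-p}\|x-c\|^p,$$
$$G_a(x)=\min\big\{s_a(x)+\eta,\ \inf\{g_{ac}(x):c\in U\cap B(a,10r)\cap B(x,7r)\}\big\}.$$
If $c$ occurs in this infimum, then $\|x-a\|\le17r$, and (8) gives
$$g_{ac}(x)\ge s_a(x)-\eta+\eta(3r)^{-p}\|x-c\|^p.$$
It follows that $|G_a-s_a|\le\eta$. It also follows that $g_{ac}(x)\ge s_a(x)+\eta$ when $6r\le\|x-c\|\le7r$. By Lemma 4.1, $G_a$ is $(K_{k+1},r)$-concave.

Set $s_a^{k+1}=T_{K_{k+1},r}G_a$. This function is $(K_{k+1},r)$-smooth by Lemma 4.2, and it lies between $s_a-\eta$ and $s_a+\eta$.

It remains to verify (8) at level $k+1$. If $\|x-a\|\le3r$, then $B(x,7r)\subset B(a,10r)$ and $g_{aa}(x)\le s_a(x)+\eta$. Therefore
$$G_a(x)=\inf\{g_{ac}(x):c\in U\cap B(x,7r)\}.$$
The index set here does not depend on $a$. Thus (4) gives, on $B(a,3r)\cap B(b,3r)$,
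$$|G_a-G_b-\Phi(a,b)|\le5L(10r)^q\le\eta/800.$$
Let $z$ be within $20r_{k+1}=r$ of both $a$ and $b$. The last estimate then holds on $B(z,2r)$. Apply Lemma 4.3 with $\theta=1/1600$ to $G_a$ and $G_b+\Phi(a,b)$, in both orders. We obtain
$$|s_a^{k+1}(z)-s_b^{k+1}(z)-\Phi(a,b)|\le\eta/400\le\eta_{k+1}.\qquad\square$$

**Theorem 5.1.** *Let $E$ be $p$-smoothable with $p\ne q$, and put $m=\min\{p,q\}$. Every bifunction satisfying (4) on a set of finite diameter $D$ has an $(m-1)$-Hölder splitting with constant $CLD^{q-m}$, where $C$ depends only on $E$, $p$ and $q$.*

*Proof.* After renorming we may assume (7). Put $M_0=LD^{q-m}$. The functions $s_a^k$ converge uniformly to a bounded function $s_a$, and $|s_a-s_a^k|\le2\eta_k$. Summing a geometric progression gives $K_k\le CLD^{q-p}$ if $p<q$, and $K_k\le CLr_k^{q-p}$ if $p>q$. In either case, for $r_{k+1}<\|h\|\le r_k$,

$$|\Delta_hs_a(x)|\le K_k\|h\|^p+8\eta_k\le CM_0\|h\|^m. \tag{9}$$

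Let $l_j(h)=2^j(s_a(a+2^{-j}h)-s_a(a))$. For $h,h'\in E$,
$$l_j(h)+l_j(h')-l_{j+1}(h+h')=2^j\Delta_{2^{-j-1}(h-h')}s_a\big(a+2^{-j-1}(h+h')\big).$$
By (9), the right side is at most $CM_02^{-j(m-1)}\|h-h'\|^m$ in absolute value, once $2^{-j-1}\|h-h'\|\le D$. Taking $h'=0$ shows that $l_j(h)$ converges, and the general case shows that the limit is additive. For $\|h\|\le D$, the limit differs from $l_0(h)$ by at most $CM_0\|h\|^m$. It is thus bounded on a ball and defines an element $F(a)\in E^*$. With $f(a)=-s_a(a)$, we have

$$|s_a(x)+f(a)-\langle F(a),x-a\rangle|\le CM_0\|x-a\|^m\quad\forall x\in B(a,D). \tag{10}$$

Now let $t=\|a-b\|\in(r_{k+1},r_k]$ and $x\in B(a,t)\cap B(b,t)$. By (8),
$$|s_a(x)-s_b(x)-\Phi(a,b)|\le5\eta_k\le CM_0t^m.$$
Together with (10), this gives
$$|\Phi(a,b)-\delta f(a,b)-\langle F(a),x-a\rangle+\langle F(b),x-b\rangle|\le CM_0t^m.$$
The choice $x=b$ gives the second inequality in (5). Subtracting the estimates for $x=(a+b)/2\pm h$, with $\|h\|\le t/2$, gives the first. □

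## 6. Necessary conditions on the space

All our examples come from saddle functions.

**Lemma 6.1.** *Let $Z,Y$ be closed subspaces of $E$ with $\|x\|\le2\|x+y\|$ for $x\in Z$, $y\in Y$. Let $V\subset Z$ and $W\subset Y$ be bounded, closed and convex. Suppose that the finite sum*
$$H(x,y)=\sum_\nu a_\nu(x)b_\nu(y)-k(y)$$
*is continuous on $V\times W$, convex in $x$ and concave in $y$. Suppose also that each $a_\nu$ is $1$-Lipschitz and that $\sum_\nu|b_\nu(y)-b_\nu(y')|\le\kappa\|y-y'\|^{q-1}$. On $U=V+W$ define*
$$\Phi(x+y,x'+y')=H(x',y)-H(x,y').$$

*(i) We have $\Phi\in\mathcal M_q(E)$, with $L=12\kappa$.*

*(ii) Given a splitting $(f,F)$, put $P(x,y)=H(x,y)-f(x+y)$ and $Q(x,y)=H(x,y)+f(x+y)$. Then $P+Q=2H$, the function $P(\cdot,y)$ has Fréchet derivative $F(x+y)|_Z$ relative to $V$, and*

$$Q(x,y')-Q(x,y)=-\int_0^1\langle F(x+y+t(y'-y)),y'-y\rangle\,dt. \tag{11}$$

*Proof.* The bifunction is skew-symmetric and satisfies (A1). To check (A2), we bound its sum around a triangle $u_i=x_i+y_i$, $i=1,2,3$. The function $k$ cancels, and a product $ab$ contributes
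$$(a(x_1)-a(x_2))(b(y_3)-b(y_2))-(a(x_3)-a(x_2))(b(y_1)-b(y_2)).$$
Since $\|x\|\le2\|x+y\|$ and $\|y\|\le3\|x+y\|$, part (i) follows.

For (ii), note that $\Phi-\delta f$ equals $P(x',y)-P(x,y)$ when $y'=y$, and equals $Q(x,y)-Q(x,y')$ when $x'=x$. Now use the definition of a splitting. □

A *bump* is a nonzero real function with bounded support. We recall the following known results; see [7, Chapters II and V] and [8].

**Lemma 6.2.** *A separable Banach space with a $C^1$ bump has a separable dual. A Banach space having a bump with uniformly continuous derivative is superreflexive. If this derivative is $\alpha$-Hölder, then the space is $(1+\alpha)$-smoothable.*

Bumps can be obtained from approximations of the norm. Suppose that $g$ is of class $C^1$ on the open ball of radius $\rho$ in a space $Z$, and that

$$\big|g(x)-\|x\|\big|\le\rho/8\quad\text{for }\|x\|<\rho. \tag{12}$$

Take a smooth $\chi$ equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. Then $\chi(g/\rho)$, extended by zero, is a $C^1$ bump supported in $B(0,3\rho/8)$. Its derivative is uniformly continuous, or $\alpha$-Hölder, if $\nabla g$ is.

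In the next two proofs, $e\in E$ and $e^*\in E^*$ satisfy $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$. We take $Z=\ker e^*$ and $Y=\mathbb Re$, let $V$ be the closed unit ball of $Z$, and write $t$ for $te$. Each conclusion of Lemma 6.2 passes from $Z$ to $E=Z\oplus\mathbb Re$.

**Theorem 6.1.** *Let $E$ be separable and $1<q<2$. Every $\Phi\in\mathcal M_q(E)$ has a splitting if and only if $E^*$ is separable.*

*Proof.* Sufficiency is contained in Theorem 3.1. For necessity, apply Lemma 6.1 with $W=[0,1]$ and
$$H(x,t)=t^{q-1}\|x\|.$$
By continuity, there are $M$ and $\rho\in(0,1)$ such that $\|F(x+te)\|\le M$ for $\|x\|\le\rho$ and $0\le t\le\rho$. For $0<s\le\rho$, the function
$$g(x)=\frac{P(x,s)-P(x,0)}{2s^{q-1}}$$
is of class $C^1$ for $\|x\|<\rho$. By (11), it differs there from $\|x\|$ by at most $Ms^{2-q}/2$. Hence (12) holds for small $s$, and Lemma 6.2 applies. □

**Theorem 6.2.** *Let $E$ be any Banach space and $1<q\le2$.*

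*(i) Every $\Phi\in\mathcal M_q(E)$ has a splitting with a uniformly continuous operator if and only if $E$ is superreflexive.*

*(ii) Let $0<\alpha<q-1$. Every $\Phi\in\mathcal M_q(E)$ has a splitting with an $\alpha$-Hölder operator if and only if $E$ is $(1+\alpha)$-smoothable. In this case the splitting can be chosen to satisfy (5) with $M=CL(\operatorname{diam}U)^{q-1-\alpha}$.*

*Proof.* Sufficiency follows from Proposition 2.1 and Theorem 5.1. In (i) we use an exponent $p\in(1,q)$ given by Pisier's theorem, and in (ii) we use $p=1+\alpha$.

For necessity, apply Lemma 6.1 with $W=[-1,1]$ and
$$H(x,t)=(1-|t|)\|x\|.$$
Let $\omega$ be the modulus of continuity of $F$. For $0<s\le1$ put
$$g(x)=\frac{2P(x,0)-P(x,s)-P(x,-s)}{4s}.$$
The derivative of $g$ has modulus of continuity at most $\omega/s$ on the open unit ball of $Z$. By (11),
$$\big|g(x)-\|x\|\big|=\frac{|Q(x,s)+Q(x,-s)-2Q(x,0)|}{4s}\le\frac{\omega(2s)}4.$$
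For small $s$ this gives (12) with $\rho=1$. Both conclusions now follow from Lemma 6.2. □

## 7. The limiting exponent

Let $1<q<2$ and $\alpha=q-1$. Since (5) implies (A2), a splitting with this exponent loses no regularity. We consider the following property of $E$.

**(C)** *There is a constant $C_1$ such that every $\Phi\in\mathcal M_q(E)$ satisfying (A2) with constant $L$ has a $(q-1)$-Hölder splitting with constant $C_1L$.*

The argument of Section 6 shows only that (C) makes $E$ $q$-smoothable. To obtain a larger exponent, we test the splitting on many scales at once.

A *dyadic martingale* is a finite sequence $X_0=0$, $X_k=d_1+\dots+d_k$, where $d_k=\xi_kh_k(\xi_1,\dots,\xi_{k-1})\in E$ and the $\xi_k$ are independent symmetric signs. Put $X^*=\max_k\|X_k\|$, and let $N$ be the number of nonzero steps. Pisier [17] proved that $E$ is $p$-smoothable, $1<p\le2$, if all dyadic martingales satisfy

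$$\mathbf E\|X_n\|^p\le C\sum_{k=1}^n\mathbf E\|d_k\|^p. \tag{13}$$

The proof below counts the oscillations of a martingale at each scale, as is done in the study of strong variation [18].

**Lemma 7.1.** *Let $E$ be infinite-dimensional and let (C) hold. There are $p_1>q$ and $C$ such that every dyadic martingale with $\|d_k\|\le1$ satisfies*

$$\mathbf P(X^*>\lambda)\le C\lambda^{-p_1}\mathbf EN\quad\forall\lambda>0. \tag{14}$$

*Proof. Step 1: blocks.* Fix such a martingale of length $n$ and an integer $J\ge1$. Put $r_j=10^j$. The blocks of level $0$ are the time intervals $[k-1,k]$.

For $1\le j\le J$, divide $[0,n]$ into consecutive blocks of level $j$ as follows. A block starting at $\sigma$ ends at the first endpoint $\tau>\sigma$ of a block of level $j-1$ with $\|X_\tau-X_\sigma\|\ge r_j$. Such a block is called *complete*. If there is no such $\tau$, the block ends at $n$.

All endpoints are stopping times, and each level has at most one incomplete block. By induction on $j$, the martingale stays within $2r_j$ of $X_\sigma$ during a block of level $j$. Let $N_j$ be the number of complete blocks of level $j$, let $N_0=N$, and put $\varphi_j=r_j^q\,\mathbf EN_j$.

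A *node* $\nu$ of level $j\ge1$ consists of the number $j$ and a history $(\xi_1,\dots,\xi_\sigma)$ at which a block of level $j$ starts. It determines the point $c_\nu=X_\sigma$. It also determines its *parent*, the node of the enclosing block of level $j+1$. The parent of all nodes of level $J$ is a root, which corresponds to $[0,n]$. There are finitely many nodes.

*Step 2: a saddle function.* Let $V$ be the convex hull of all values of the martingale, and let $Z$ be its span. Choose finitely many functionals of norm one whose maximum is at least $\|x\|/2$ at each $x\in Z$. Their common kernel $Y$ is infinite-dimensional, and $Z,Y$ are as in Lemma 6.1.

By Riesz's lemma, we can assign to the nodes unit vectors $e_\nu\in Y$ at mutual distances at least $1$. Let $t_j=\varepsilon r_j$, where $\varepsilon>0$ will be fixed below. Assign the point $0$ to the root, and to a node $\nu$ of level $j$ with parent $\pi$ the point
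$$y_\nu=y_\pi+t_je_\nu.$$
Let $W$ be the convex hull of these points.

Let $\nu$ have level $j$, and let $\mu$ be a node or the root. If $\mu$ is $\nu$ or a descendant of $\nu$, then $\|y_\mu-y_\nu\|\le t_j/9$. Otherwise, the highest level $i$ at which the sums defining $y_\mu$ and $y_\nu$ differ is at least $j$, and
$$\|y_\mu-y_\nu\|\ge t_i-2t_i/9\ge7t_j/9.$$

Define
$$b_\nu(y)=t_j^\alpha\min\{1,(2-8\|y-y_\nu\|/t_j)_+\},\qquad k_\nu(y)=t_j^\alpha(8\|y-y_\nu\|/t_j-2)_+.$$
Then $b_\nu(y_\mu)=t_j^\alpha$ in the first case above, and $b_\nu(y_\mu)=0$ in the second. The functions $b_\nu$ of one level have disjoint supports. Since $0<\alpha<1$,
$$\sum_\nu|b_\nu(y)-b_\nu(y')|\le\sum_j2t_j^\alpha\min\{1,8\|y-y'\|/t_j\}\le\kappa\|y-y'\|^\alpha,$$
where $\kappa$ depends only on $q$.

Each $k_\nu$ is convex, and each $b_\nu-k_\nu$ is concave. Therefore
$$H(x,y)=\sum_\nu\big(b_\nu(y)\|x-c_\nu\|-(\operatorname{diam}V)k_\nu(y)\big)$$
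is convex in $x$ and concave in $y$ on $V\times W$. By Lemma 6.1 and (C), the associated bifunction has an $\alpha$-Hölder splitting with constant $M=12\kappa C_1$. This constant does not depend on the martingale, on $J$, or on $\varepsilon$. We fix $\varepsilon$ by the equation $2M\varepsilon=\varepsilon^\alpha$, and take $P,Q$ from Lemma 6.1.

*Step 3: comparison of the levels.* For $1\le j\le J$ let
$$\Sigma_j=\sum\big(P(X_\tau,y_\nu)-P(X_\sigma,y_\nu)\big).$$
The sum runs over the blocks $[\sigma,\tau]$ of level $j$, and $\nu$ is the node of the block. Put also $\Sigma_{J+1}=P(X_n,0)-P(0,0)$.

By telescoping, $\Sigma_j-\Sigma_{j+1}$ is the sum over the blocks of level $j$ of the mixed differences
$$\Gamma P=P(X_\tau,y_\nu)-P(X_\sigma,y_\nu)-P(X_\tau,y_\pi)+P(X_\sigma,y_\pi).$$
Among the functions $b_\mu$, only $b_\nu$ takes different values at $y_\nu$ and $y_\pi$. Hence $\Gamma H=t_j^\alpha\|X_\tau-X_\sigma\|$. By (11) and (5),
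$$|\Gamma Q|\le M(2r_j)^\alpha t_j\le\varepsilon^\alpha r_j^q.$$
Since $P=2H-Q$, we get $\Gamma P\ge\varepsilon^\alpha r_j^q$ for a complete block and $\Gamma P\ge-\varepsilon^\alpha r_j^q$ for an incomplete one. Thus

$$\mathbf E(\Sigma_j-\Sigma_{j+1})\ge\varepsilon^\alpha(\varphi_j-r_j^q). \tag{15}$$

Now let $0\le j<i\le J+1$. Write $\Sigma_i$ as a sum of increments $P(X_\tau,y)-P(X_\sigma,y)$ over the blocks of level $j$. In each term, $y$ is known at time $\sigma$. By (5), the increment differs from $\langle F(X_\sigma+y),X_\tau-X_\sigma\rangle$ by at most $M\|X_\tau-X_\sigma\|^q$. The sum of these linear terms is a martingale transform and has mean zero. Consequently,

$$|\mathbf E\Sigma_i|\le4M(\varphi_j+r_j^q). \tag{16}$$

Put $A=8M\varepsilon^{-\alpha}$ and $\Theta_j=\varphi_j+\dots+\varphi_J$. Sum (15) over the levels $j+1,\dots,J$, and use (16) for $i=j+1$ and $i=J+1$. This gives
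$$\Theta_{j+1}\le A\varphi_j+c_J,\qquad0\le j<J,$$
where $c_J$ does not depend on the martingale. Substituting $\varphi_j=\Theta_j-\Theta_{j+1}$ (the usual hole-filling device), we find $\Theta_{j+1}\le\vartheta\Theta_j+c_J$ with $\vartheta=A/(A+1)<1$. Therefore

$$r_J^q\,\mathbf EN_J\le A\vartheta^{J-1}\mathbf EN+Jc_J. \tag{17}$$

*Step 4: removal of the additive term.* Apply (17) to the concatenation of $l$ independent copies of $X$. A copy whose maximal displacement exceeds $4r_J$ cannot lie in one block of level $J$. So a complete block ends strictly inside its time interval. It follows that
$$l\,r_J^q\,\mathbf P(X^*>4r_J)\le A\vartheta^{J-1}l\,\mathbf EN+Jc_J.$$
Divide by $l$ and let $l\to\infty$. Since $J$ is arbitrary, we obtain (14) for $\lambda\ge40$ with $p_1=q+\log_{10}(1/\vartheta)$. For $\lambda<40$, it follows from $\mathbf P(X^*>0)\le\mathbf EN$. □

**Theorem 7.1.** *Let $1<q<2$. A Banach space $E$ has property (C) if and only if it is $p$-smoothable for some $p>q$.*

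*Proof.* Sufficiency is Theorem 5.1 with $m=q$. Finite-dimensional spaces are $2$-smoothable, so in proving necessity we may use Lemma 7.1.

Choose $q<p<p_2<p_1$ with $p\le2$, and put $\gamma=1-p_2/p_1$. Take any dyadic martingale and $\lambda>0$. For $i\ge0$, let $X^{(i)}$ retain only the steps with $2^{-i-1}\lambda<\|d_k\|\le2^{-i}\lambda$, and let $N^{(i)}$ be their number. This is again a dyadic martingale, because $\|d_k\|$ does not depend on $\xi_k$.

The numbers $\lambda_i=(1-2^{-\gamma})2^{-i\gamma}\lambda$ add up to $\lambda$. Applying (14) to $2^iX^{(i)}/\lambda$ gives
$$\mathbf P\big((X^{(i)})^*>\lambda_i\big)\le C2^{-ip_2}\,\mathbf EN^{(i)}.$$
If $X^*>\lambda$, then one of these events occurs or some step is longer than $\lambda$. Hence
$$\mathbf P(X^*>\lambda)\le C\sum_k\mathbf E\min\{1,(\|d_k\|/\lambda)^{p_2}\}.$$
Multiplying by $p\lambda^{p-1}$ and integrating over $\lambda>0$ yields (13). So $E$ is $p$-smoothable. □

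As an illustration, let $E$ be $L^r(\Omega)$ or $W^{1,r}(\Omega)$ on a Euclidean domain, with $1<r<2$. These spaces are $p$-smoothable exactly for $p\le r$. For $r<q\le2$, which includes Mastroeni's condition, the best Hölder exponent valid for all of $\mathcal M_q(E)$ is $r-1$, and it is attained. For $q<r$, the exponent $q-1$ is attained. For $q=r$, every exponent below $r-1$ is attained, but (C) fails.

The space $(\sum_n\ell_1^n)_{\ell_2}$ is separable and reflexive but not superreflexive. There every bifunction in $\mathcal M_2(E)$ splits with a continuous operator, while the one generated by $(1-|t|)\|x\|$ admits no uniformly continuous operator.
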